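\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\erfc}{\mathsf{erfc}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Li}{\mathrm{Li}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\Px}{P_{\mathtt{x}}}

\begin{document}

\title{\bf Wasserstein Distance and the Limits of Robust Detection
in the Spiked Wigner Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the detection of a rank-one spike in a Gaussian Wigner matrix
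can be made robust to perturbations of the data. The spike has i.i.d.\ bounded
entries with mean zero and variance one, and the diagonal is discarded. When
the signal-to-noise ratio $\lambda$ is below the reconstruction threshold,
El Alaoui, Krzakala and Jordan showed that testing still beats guessing. We
prove that in this regime the squared Wasserstein distance between the planted
and null models converges to the dilogarithmic expression
$\frac12(\Li_2(\lambda)-\lambda)$, although the spike has norm of order
$\sqrt N$. We identify the optimal coupling asymptotically, and find the
limiting optimal error against an adversary with any fixed Euclidean budget.
At a nondegenerate threshold the distance remains bounded, in a window of width
$N^{-1/4}$ if the transition is continuous and $N^{-1/2}$ if it is not. In the
continuous case, for priors with zero third moment, its square converges to
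$\frac{\pi^2}{12}-\frac12+\frac{t^4}{32}$ at $\lambda=1+tN^{-1/4}$, $t\ge0$,
and we again find the optimal error. The proofs use a transport of the
spectrum, an interpolation bound for fractional moments, and a two-sided
relation with sharp constants between Wasserstein distance and relative
entropy, valid for any bounded signal in Gaussian noise.
\end{abstract}

\section{Introduction}

A rank-one signal added to a Wigner matrix leaves a statistical trace even when
it is too weak to be estimated. \citet{ekj17,ekj20} made this precise for
spikes with i.i.d.\ bounded entries. Up to the reconstruction threshold, the
log-likelihood ratio is asymptotically Gaussian and the best test has an error
strictly between zero and one. Later work showed that this error is attained by
a linear spectral statistic \citep{chunglee}, treated non-Gaussian noise under
conditions on the prior \citep{cll,choo}, and proved, conditionally on hardness
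conjectures, that efficient tests do no better than such statistics below the
spectral threshold \citep{moitrawein,nagdawein}.

These results are expressed through total variation and related divergences,
which ignore how far apart two matrices are. They do not say whether a test can
be made to tolerate errors in the data. Robustness has been studied in related
planted models, mostly for recovery \citep{mpw,dorsi}. For testing, it is
governed by optimal transport between the two hypotheses
\citep{bhagoji,pydi}. General inequalities of \citet{tal96} and \citet{otto}
turn the results of \citet{ekj17} into upper bounds on the transport cost, but
neither bound is sharp. We know of no earlier determination of this cost or of
the optimal robust error.

In this paper we determine both. The answer limits how far weak detection can
be strengthened. Below the reconstruction threshold, a perturbation of
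Euclidean norm $0.284$, spread over all $\binom N2$ entries, reduces every test
to guessing.

\subsection{Setup and summary of the results}

Throughout, $\Px$ is a probability measure on $[-B,B]$ with mean zero and
variance one. We write $\P_\lambda$ for the law of the array
\begin{equation}\label{model}
Y_{ij}=\sqrt{\frac{\lambda}{N}}\,x_i^*x_j^*+W_{ij},\qquad 1\le i<j\le N,
\end{equation}
where $x_i^*\sim\Px$ and $W_{ij}\sim\normal(0,1)$ are all independent. We view
$Y$ as a symmetric matrix with zero diagonal, with norm
$\|Y\|^2=\sum_{i<j}Y_{ij}^2=\frac12\tr Y^2$. Let $L=\rmd\P_\lambda/\rmd\P_0$.
The Wasserstein distance is defined by $\W_2(P,P')^2=\min\E\|Y-Y'\|^2$, the
minimum being over couplings of $P$ and $P'$. We abbreviate
\[
D(\lambda)=D_{\KL}(\P_\lambda,\P_0),\qquad \W(\lambda)=\W_2(\P_\lambda,\P_0).
\]
An adversary with budget $\delta>0$ sees $Y$ and may replace it by any array
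within distance $\delta$. The error of a Borel test $T$ with values in
$\{0,1\}$ is then
\[
\err_\delta(T)=\P_0\Big(\sup_{\|\Delta\|\le\delta}T(Y+\Delta)=1\Big)
+\P_\lambda\Big(\inf_{\|\Delta\|\le\delta}T(Y+\Delta)=0\Big),
\]
and $\err^*_\delta(\lambda)$ is its infimum over all tests. (The two events are
universally measurable.) A constant test has error one.

We first show that $\W(\lambda)^2$ always lies between one and two times
$\int_0^\lambda D(u)\,\rmd u/u$ (Theorem~\ref{thm:general}). Below the
reconstruction threshold the upper bound is asymptotically exact, and the
optimal coupling keeps the eigenvectors and moves every eigenvalue slightly
(Theorem~\ref{thm:dilog}). Maps of the same kind give the optimal attack for
every budget (Theorem~\ref{thm:robust}). Finally, under a nondegeneracy
condition, we follow the distance through the threshold
(Theorems~\ref{thm:order} and~\ref{thm:window}).

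\subsection{Background}

\paragraph{The $\RS$ formula.}
For $r\ge0$ and $z\sim\normal(0,1)$, let
\[
\ell_r(y)=\int e^{\sqrt r yx-rx^2/2}\,\rmd\Px(x),\qquad
\psi(r)=\E[\ell_r(z)\log\ell_r(z)],\qquad
\phi_{\RS}(\lambda)=\sup_{r\ge0}\Big\{\psi(r)-\frac{r^2}{4\lambda}\Big\}.
\]
The function $\phi_{\RS}$ is convex, and for every $\lambda>0$,
\begin{equation}\label{rs}
D(\lambda)/N\longrightarrow\phi_{\RS}(\lambda),\qquad
D(\lambda)\ge N\phi_{\RS}(\lambda)-\lambda B^4/4 .
\end{equation}
For the limit see \citet{barbier} and \citet{lelarge}. The inequality is
Guerra's interpolation bound, and follows from the sum rule in
\citet[Section~4.1]{ekj17}.

\paragraph{The reconstruction threshold.}
This is $\lambda_c=\sup\{\lambda:\phi_{\RS}(\lambda)=0\}$, so that
$1/\lambda_c=\sup_{r>0}4\psi(r)/r^2$. Let $\kappa$ be the third moment of $\Px$
and $b=1-\kappa^2/2$. We have $\psi(r)\le r/2$ and (see Lemma~\ref{lem:scalar})
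\begin{equation}\label{psi}
\psi(r)=\frac{r^2}{4}-\frac{b}{6}r^3+O(r^4),\qquad r\to0 .
\end{equation}
Hence $\lambda_c\le1$, with strict inequality if $\kappa^2>2$. If
$\lambda_c<1$, the set $\mathcal R=\{r>0:\psi(r)=r^2/(4\lambda_c)\}$ is nonempty
and compact. We call the threshold \emph{nondegenerate} if one of the following
holds.
\begin{itemize}
\item[(C)] \emph{Continuous transition:} $\psi(r)<r^2/4$ for all $r>0$, and
$\kappa^2<2$. Then $\lambda_c=1$.
\item[(D)] \emph{Discontinuous transition:} $\lambda_c<1$, and
$\psi''(r)<1/(2\lambda_c)$ for all $r\in\mathcal R$.
\end{itemize}
Every prior satisfies one of these conditions once the inequalities on $\psi$,
$\kappa$ and $\psi''$ are made non-strict, so only borderline cases are
excluded. The Rademacher prior satisfies (C), because
\[
2\psi'(r)=e^{-r/2}\,\E[\sinh(\sqrt rz)\tanh(\sqrt rz)]
<e^{-r/2}\,\E[\sqrt rz\sinh(\sqrt rz)]=r .
\]

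\paragraph{The likelihood ratio.}
Let $\mu(\lambda)=\frac14(-\log(1-\lambda)-\lambda)$. We use the following
results of \citet[Section~2]{ekj17}. For $\lambda<\lambda_c$, the laws
$\P_\lambda$ and $\P_0$ are mutually contiguous, and
\begin{equation}\label{ekj}
D(\lambda)\longrightarrow\mu(\lambda),\qquad
\log L\rightsquigarrow\normal(\mu(\lambda),2\mu(\lambda))
\quad\text{under }\P_\lambda .
\end{equation}
By Le Cam's third lemma the limit under $\P_0$ is $\normal(-\mu,2\mu)$. The
optimal error without an adversary therefore tends to
$\erfc(\sqrt{\mu(\lambda)}/2)$.

\section{Main results}

\subsection{The Wasserstein distance below the reconstruction threshold}

Our first result holds for any bounded signal in Gaussian noise.

\begin{theorem}\label{thm:general}
Let $X$ be a bounded random vector in $\R^n$, and let $\P_\lambda$ be the law
of the sum of $\sqrt\lambda X$ and an independent standard Gaussian vector.
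Define $D$ and $\W$ as above. Then for almost every $\lambda>0$,
\[
D(\lambda)\le\lambda\frac{\rmd}{\rmd\lambda}\W(\lambda)^2\le2D(\lambda),
\]
and for every $\lambda>0$,
\begin{equation}\label{twosided}
\int_0^\lambda\frac{D(u)}{u}\,\rmd u\;\le\;\W(\lambda)^2\;\le\;
2\int_0^\lambda\frac{D(u)}{u}\,\rmd u .
\end{equation}
Neither constant in \eqref{twosided} can be improved, even among the models
\eqref{model}.
\end{theorem}

Since $D$ is convex and $D(0)=0$, the upper bound strengthens Talagrand's
inequality $\W^2\le2D$ for these measures. The lower bound also follows from
the evolution variational inequality for relative entropy \citep{ags}. We are
not aware of an earlier statement of the upper bound.

We return to the model \eqref{model}. By \eqref{rs} and \eqref{twosided},
$\W(\lambda)$ is of order $\sqrt N$ for fixed $\lambda>\lambda_c$. To describe
the other side of the threshold, define
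\[
w(\lambda)^2=\sum_{k\ge2}\frac{\lambda^k}{2k^2}
=\frac12\big(\Li_2(\lambda)-\lambda\big),\qquad
\tau_\lambda(e)=\int_0^{\sqrt\lambda}\frac{\rmd z}{1-ez+z^2}-\sqrt\lambda .
\]
The first formula is used for $\lambda\le1$. The second is used for $\lambda<1$
and $e\in[-2,2]$, and we extend $\tau_\lambda$ continuously by constants
outside this interval.

\begin{theorem}\label{thm:dilog}
For $0<\lambda<\lambda_c$,
\[
\W_2(\P_\lambda,\P_0)^2\longrightarrow\frac12\big(\Li_2(\lambda)-\lambda\big).
\]
If $Y\sim\P_0$ and $Y'\sim\P_\lambda$ are optimally coupled, then
\[
\E\big\|Y'-Y-N^{-1/2}\,\tau_\lambda(Y/\sqrt N)^\circ\big\|^2\longrightarrow0,
\]
where $\tau_\lambda$ acts on the eigenvalues and ${}^\circ$ sets the diagonal
to zero.
\end{theorem}

Adding the spike couples the two laws at distance about $\sqrt{\lambda N/2}$.
The optimal coupling has distance less than $w(1)\approx0.568$ in the limit,
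and to leading order it does not depend on the prior.

\subsection{Robust detection below the reconstruction threshold}

For $0<\lambda\le1$ and $\gamma\ge0$, let
\[
w(\lambda,\gamma)^2=\sum_{k\ge2}\frac{\lambda^k}{2(k+\gamma)^2},\qquad
\mu(\lambda,\gamma)=\sum_{k\ge2}\frac{\lambda^k}{4k}
\Big(\frac{\gamma}{k+\gamma}\Big)^2 .
\]
As $\gamma$ goes from $0$ to $\infty$, the first quantity decreases from
$w(\lambda)^2$ to $0$ and the second increases from $0$ to $\mu(\lambda)$, where
$\mu(1)=\infty$. For $v>0$ put
\begin{equation}\label{defE}
\cE(\lambda,v)=\erfc\Big(\tfrac12\sqrt{\mu(\lambda,\gamma)}\Big),\qquad
\gamma=\min\{\gamma'\ge0:\ w(\lambda,\gamma')^2\le v\}.
\end{equation}
Since $\cE(1,v)\to0$ as $v\downarrow0$, we set $\cE(1,v)=0$ for $v\le0$.

\begin{theorem}\label{thm:robust}
For $0<\lambda<\lambda_c$ and $\delta>0$, we have
$\err^*_\delta(\lambda)\to\cE(\lambda,4\delta^2)$. In particular, the limiting
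error is less than one if and only if $8\delta^2<\Li_2(\lambda)-\lambda$.
\end{theorem}

As $\delta\to0$ we recover the error $\erfc(\sqrt{\mu(\lambda)}/2)$. The optimal
error is approached by linear spectral statistics in which the usual weight of
the $k$-th Chebyshev polynomial is multiplied by $\gamma/(k+\gamma)$.

\subsection{Crossing the threshold}

\begin{theorem}\label{thm:order}
Uniformly over $0\le\epsilon\le1$ and large $N$, with constants depending only
on $\Px$,
\[
\W(\lambda_c+\epsilon)^2\asymp
\begin{cases}
1+N\epsilon^4&\text{under \textup{(C)}},\\
1+N\epsilon^2&\text{under \textup{(D)}}.
\end{cases}
\]
\end{theorem}

At a continuous transition we obtain exact limits.

\begin{theorem}\label{thm:window}
Assume \textup{(C)}. Let $\lambda_N\to1$ with
$N^{1/4}(\lambda_N-1)_+\to t\in[0,\infty)$. If $t>0$, assume also that
$\kappa=0$. Then, for every $\delta>0$,
\[
\W(\lambda_N)^2\longrightarrow\frac{\pi^2}{12}-\frac12+\frac{t^4}{32},
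\qquad
\err^*_\delta(\lambda_N)\longrightarrow
\cE\Big(1,\,4\delta^2-\frac{t^4}{32}\Big).
\]
\end{theorem}

At $\lambda=1$ the optimal error without an adversary tends to zero, as one
sees by letting $\delta\to0$. Under (C), every fixed $\delta>0$ makes the
limiting error positive; by \eqref{defE} it is $\delta^{1/8+o(1)}$ for small
$\delta$. This remains so for $\lambda=1+o(N^{-1/4})$, well beyond the scale
$N^{-1/3}$ on which an outlier eigenvalue appears \citep{bloemendal}. Under the
assumptions of Theorem~\ref{thm:window}, the robust error vanishes if and only
if $t^4\ge128\,\delta^2$.

We do not determine the exact limits in case (D), or in case (C) when
$\kappa\ne0$ and $t>0$.

\section{Transport and entropy for Gaussian mixtures}

In this section we work in the setting of Theorem~\ref{thm:general} and write
$\theta=\sqrt\lambda$. The density
$L(y)=\E\exp(\theta\langle X,y\rangle-\lambda\|X\|^2/2)$ is smooth and
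log-convex, and $\nabla\log L(y)=\theta\,\E[X\mid Y=y]$ is bounded. The formula
of \citet{guo} reads $D'(\lambda)=\frac12\E\|\E[X\mid Y]\|^2$. The right-hand
side is nondecreasing in $\lambda$, so $D$ is convex. We will need the
following standard estimate, which goes back to \citet{otto}.

\begin{lemma}\label{lem:flow}
For $0<\lambda_1<\lambda_2$,
\[
\W_2(\P_{\lambda_1},\P_{\lambda_2})
\le\int_{\lambda_1}^{\lambda_2}\sqrt{\frac{D'(u)}{2u}}\,\rmd u
\le\Big(\frac{\lambda_2-\lambda_1}{2\lambda_1}
\big(D(\lambda_2)-D(\lambda_1)\big)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The curve $\theta\mapsto\P_{\theta^2}$ solves the continuity equation with
velocity $\E[X\mid Y]$, whose $L^2$ norm is $\sqrt{2D'(\theta^2)}$. The distance
between two points of such a curve is at most the integral of this norm
\citep[Theorem~8.3.1]{ags}. This is the first bound. The second follows by
Cauchy--Schwarz.
\end{proof}

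\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Theta$ be the Brenier map from $\P_\lambda$ to $\P_0$, that is, the
gradient of a convex function that realizes the optimal coupling. We use two
known facts.
\begin{itemize}
\item The Brenier map between smooth positive densities on $\R^n$ is a smooth
diffeomorphism \citep{cef}.
\item If the source has finite second moment and a log-convex density with
respect to the standard Gaussian law, and the target is that Gaussian law, then
the Brenier map is $1$-Lipschitz. This is a case of the contraction theorem of
\citet{caffarelli}; see \citet{fathi} for this form.
\end{itemize}
Let $Y\sim\P_\lambda$, jointly distributed with $X$. Put $Z=\Theta(Y)$ and
$A=\nabla\Theta(Y)$. Then $A$ is symmetric and $0\prec A\preceq I$.

The function $\theta\mapsto\W(\theta^2)$ is Lipschitz and vanishes at $0$. For
every $\theta'\ge0$,
\[
\W(\theta'^2)^2\le\E\|Y+(\theta'-\theta)X-Z\|^2,
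\]
with equality at $\theta'=\theta$. At a point of differentiability the two
sides therefore have the same derivative, $2\E\langle X,Y-Z\rangle$.
Conditioning on $Y$ gives
\[
\lambda\frac{\rmd}{\rmd\lambda}\W(\lambda)^2
=H:=\E\langle\nabla\log L(Y),\,Y-Z\rangle .
\]
By convexity, $H\ge\E\log L(Y)-\E\log L(Z)$. Since $\E\log L(Z)\le0$ by
Jensen's inequality, $H\ge D(\lambda)$.

For the upper bound we combine the change of variables formula with integration
by parts, as in \citet{cordero} and \citet{bgg}. The identity
$L(Y)e^{-\|Y\|^2/2}=e^{-\|Z\|^2/2}\det A$ yields
\[
2D(\lambda)=\E\big[\|Y\|^2-\|Z\|^2\big]+2\,\E\tr\log A .
\]
Integration by parts under $\P_\lambda$ and under $\P_0$, respectively, yields
\[
\E\langle Y,Y-Z\rangle=H+\E\tr(I-A),\qquad
\E\langle Z,Y-Z\rangle=\E\tr(A^{-1}-I).
\]
The first is justified because $\Theta$ is Lipschitz. For the second, insert a
smooth cutoff and remove it using $\Theta^{-1}\in L^2(\P_0)$ and
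$\tr A^{-1}\ge0$. Adding the two identities, we obtain
\[
2D(\lambda)-H=\E\tr\big(A^{-1}-A+2\log A\big).
\]
The function $y^{-1}-y+2\log y$ vanishes at $1$ and has derivative
$-(1-1/y)^2$, so it is nonnegative on $(0,1]$. Hence $H\le2D(\lambda)$.
Integration gives \eqref{twosided}.

The constant $2$ is asymptotically attained in Theorem~\ref{thm:dilog}. For the
constant $1$, take the model \eqref{model} with a prior such that
$\lambda_c<1$. For $r\in\mathcal R$,
\begin{equation}\label{linear}
\phi_{\RS}(\lambda)\ge\frac{r^2}{4}\Big(\frac1{\lambda_c}-\frac1\lambda\Big).
\end{equation}
By convexity, $\phi_{\RS}(\lambda_c+\epsilon)=p\epsilon+o(\epsilon)$ for some
$p>0$. By \eqref{rs}, the quantity
$N^{-1}\int_0^{\lambda_c+\epsilon}D(u)\,\rmd u/u$ converges to
$p\epsilon^2/(2\lambda_c)+o(\epsilon^2)$. On the other hand
$\W(\lambda_c)^2\le2D(\lambda_c)=o(N)$, so Lemma~\ref{lem:flow} gives
\[
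\limsup_{N}\frac{\W(\lambda_c+\epsilon)^2}{N}
\le\frac{p\epsilon^2}{2\lambda_c}+o(\epsilon^2).
\]
Letting $\epsilon\to0$ shows that the constant $1$ is optimal.
\end{proof}

\section{Transport of the spectrum}\label{sxn:spectrum}

In this section $K$ denotes a constant that does not depend on $N$. For
sequences, $c\cdot h$ and $|c|$ are the $\ell^2$ inner product and norm.

\subsection{Preliminary bounds}

It is convenient to fill the diagonal of $Y$ with independent $\normal(0,2)$
entries, carrying no signal, under both hypotheses. Then $\P_0$ is the Gaussian
orthogonal ensemble (GOE), which is the standard Gaussian law for the inner
product $\langle Y,Y'\rangle=\frac12\tr YY'$.

This does not change $L$. It does not change $\W_2$ either: a coupling of the
original laws extends by using the same diagonal twice, and deleting the
diagonal can only decrease distances. Finally, by Fubini's theorem, a test of
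the enlarged matrix gives, for some fixed value of the diagonal, a test of the
original array with no larger robust error. We may therefore construct both
couplings and tests in the enlarged model. We do so here and in
Section~\ref{sxn:window}.

Let $M=Y/\sqrt N$, with eigenvalues $e_1\ge\dots\ge e_N$, and let $\rho$ be the
semicircle law on $[-2,2]$. The Chebyshev polynomials are defined by
\begin{equation}\label{gen}
\sum_{k\ge1}\sT_k(e)\frac{z^k}{k}=-\log(1-ez+z^2),\qquad
\sum_{k\ge0}\sU_k(e)z^k=\frac{1}{1-ez+z^2}.
\end{equation}
The $\sU_k$ are orthonormal in $L^2(\rho)$, and $\sT_k'=k\,\sU_{k-1}$. Fix
smooth compactly supported functions $\varphi_k$ equal to $\sT_k/\sqrt{2k}$ on
$[-4,4]$, and set
\[
C_k(Y)=\tr\varphi_k(M)-\E_{\P_0}\tr\varphi_k(M),\qquad
\Lambda(Y)=\sqrt{N/2}\,(e_1-2).
\]
We recall three facts about the GOE. The $C_k$ converge jointly in law to
independent standard Gaussians $g_k$. For every polynomial $f$, the variable
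$\tr f(M)-N\int f\,\rmd\rho$ is tight \citep[for both, see][]{johansson}.
Finally $N^{2/3}(e_1-2)$ is tight \citep{tw}, so $\Lambda=o_P(1)$.

The gradient $\nabla C_k=2N^{-1/2}\varphi_k'(M)$ is bounded in norm. A Lipschitz
function acts on symmetric matrices as a Lipschitz map for the Frobenius norm.
Hence $\nabla C_k$ is $(K/N)$-Lipschitz, and
\begin{equation}\label{taylor}
\big|C_k(Y+\Delta)-C_k(Y)-\langle\nabla C_k(Y),\Delta\rangle\big|
\le K\|\Delta\|^2/N .
\end{equation}
Whenever the empirical spectral law of $M$ tends to $\rho$, as it does under
$\P_{\lambda_N}$ for bounded $\lambda_N$,
\begin{equation}\label{gram}
\langle\nabla C_k,\nabla C_l\rangle
=\frac2N\tr\varphi_k'(M)\varphi_l'(M)\longrightarrow k\,\mathbf 1_{k=l}
\quad\text{in probability.}
\end{equation}

The next lemma shows that the squared costs of moving the bulk and the top
eigenvalue add up.

\begin{lemma}\label{lem:edge}
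Let $c$ be finitely supported and $G=\sum_kc_k\nabla C_k(Y)$. For every
symmetric $\Delta$, the number $\zeta=\Lambda(Y+\Delta)-\Lambda(Y)$ satisfies
$|\zeta|\le\|\Delta\|$ and
\[
|\langle G,\Delta\rangle|\le\|G\|\sqrt{\|\Delta\|^2-\zeta^2}
+K\Big(\frac{\|\Delta\|}{\sqrt N}+\frac{\|\Delta\|^2}{N}\Big).
\]
\end{lemma}

\begin{proof}
Let $d_i$ be the difference between the $i$-th eigenvalues of $Y+\Delta$ and
$Y$. Then $\zeta=d_1/\sqrt2$, and $\frac12\sum_id_i^2\le\|\Delta\|^2$ by the
Hoffman--Wielandt inequality. Put $\varphi=\sum_kc_k\varphi_k$. By
\eqref{taylor} and Taylor's formula for $\varphi$,
\[
\langle G,\Delta\rangle=N^{-1/2}\sum_i\varphi'(e_i)d_i+O(\|\Delta\|^2/N).
\]
The term $i=1$ is $O(\|\Delta\|/\sqrt N)$. Apply Cauchy--Schwarz to the others,
using $\|G\|^2=\frac2N\sum_i\varphi'(e_i)^2$.
\end{proof}

Define $a=a(\lambda)$ by $a_1=0$ and $a_k=\sqrt{\lambda^k/(2k)}$ for $k\ge2$.
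Then
\[
|a|^2=2\mu(\lambda),\qquad \sum_ka_k^2/k=w(\lambda)^2 .
\]
The effect of the spike on linear statistics is known \citep[see][]{chunglee}.
We include a proof that covers our treatment of the diagonal and the endpoint
$\lambda=1$.

\begin{lemma}\label{lem:shift}
Let $\lambda_N\to\lambda\in[0,1]$. Under $\P_{\lambda_N}$ we have
$(C_k)_k\rightsquigarrow g+a$ and $\E C_k\to a_k$. For fixed
$\lambda<\lambda_c$, under $\P_0$,
\[
(L,C)\rightsquigarrow\big(e^{a\cdot g-|a|^2/2},\,g\big).
\]
\end{lemma}

\begin{proof}
Write $M=M_0+\theta uu^\top-\theta\operatorname{diag}(u_i^2)$, where $\sqrt NM_0$
is a GOE matrix, $u=x^*/\sqrt N$ and $\theta=\sqrt{\lambda_N}$. With probability
tending to one, the spectra of $M_0$ and $M_0+\theta uu^\top$ lie in $[-4,4]$.
By \eqref{gen} and the rank-one determinant formula, as formal power series,
\[
\sum_{k\ge1}\frac{z^k}{k}\big(\tr\sT_k(M_0+\theta uu^\top)-\tr\sT_k(M_0)\big)
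=-\log\Big(1-\theta z\sum_{j\ge0}z^j\,u^\top\sU_j(M_0)u\Big).
\]
Given $M_0$ with spectrum in $[-4,4]$, the variable $u^\top\sU_j(M_0)u$ has mean
$N^{-1}\tr\sU_j(M_0)$ and variance $O(1/N)$. It therefore tends to
$\mathbf 1_{j=0}$ in probability. So the rank-one term increases $C_k$ by
$\sqrt{\lambda^k/(2k)}+o_P(1)$.

By \eqref{taylor} and the Lipschitz bound on $\nabla C_k$, the diagonal term
changes $C_k$ by
\[
-\theta\sum_iu_i^2\,\varphi_k'(M_0)_{ii}+O(N^{-1/2})
=-\theta\int\varphi_k'\,\rmd\rho+o_P(1)
=-\sqrt{\lambda/2}\,\mathbf 1_{k=1}+o_P(1).
\]
The total change is thus $a_k+o_P(1)$. It is bounded, because $M-M_0$ has
bounded trace norm. This proves the first two claims.

Now let $\lambda<\lambda_c$, and let $(L_\infty,g)$ be a subsequential limit of
$(L,C)$ under $\P_0$. By contiguity $L$ is uniformly integrable. Hence
$\E[L_\infty f(g)]=\E f(g+a)$ for bounded continuous functions $f$ of finitely
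many coordinates, which means that $\E[L_\infty\mid g]=e^{a\cdot g-|a|^2/2}$.
This variable has second moment $e^{2\mu(\lambda)}$, and so does $L_\infty$ by
\eqref{ekj}. The two are therefore equal.
\end{proof}

Combining the lemma with \eqref{taylor}, we obtain the following. Suppose that
$Y\sim\P_{\lambda_N}$ and $Y+\Delta\sim\P_{\lambda_N'}$, where
$\lambda_N\to\lambda\le1$, $\lambda_N'\to\lambda'\le1$ and $\E\|\Delta\|^2$ is
bounded. Then
\begin{equation}\label{mean}
\E\langle\nabla C_k(Y),\Delta\rangle\longrightarrow a_k(\lambda')-a_k(\lambda).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:dilog}}

By convexity, $D(u)/u\le D(\lambda)/\lambda$ for $u\le\lambda$. Thus
\eqref{twosided}, \eqref{ekj} and dominated convergence give
\[
\limsup\W(\lambda)^2\le2\int_0^\lambda\frac{\mu(u)}{u}\,\rmd u=w(\lambda)^2 .
\]
Let $(Y,Y+\Delta)$ be an optimal coupling of $\P_0$ and $\P_\lambda$, and put
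\begin{equation}\label{Vd}
V_d=\sum_{k\le d}\frac{a_k}{k}\nabla C_k(Y),\qquad
w_d^2=\sum_{k\le d}\frac{a_k^2}{k}.
\end{equation}
By \eqref{gram} and \eqref{mean}, both $\E\|V_d\|^2$ and
$\E\langle V_d,\Delta\rangle$ tend to $w_d^2$. Therefore
\begin{equation}\label{close}
0\le\E\|\Delta-V_d\|^2=\W(\lambda)^2-w_d^2+o(1).
\end{equation}
Letting $d\to\infty$ gives $\liminf\W(\lambda)^2\ge w(\lambda)^2$.

On $[-2,2]$ we have $\tau_\lambda=\sum_{k\ge2}\lambda^{k/2}\sU_{k-1}/k$.
Moreover $\sqrt NV_d$ is a bounded continuous function of $M$, given on that
interval by the terms with $k\le d$. By the semicircle law,
\[
\E\|V_d-N^{-1/2}\tau_\lambda(M)\|^2\longrightarrow w(\lambda)^2-w_d^2 .
\]
With \eqref{close}, this gives $\E\|\Delta-N^{-1/2}\tau_\lambda(M)\|^2\to0$.
Since $\tau_\lambda$ is Lipschitz, deleting the added diagonal from $M$ changes
$N^{-1/2}\tau_\lambda(M)$ by $O(N^{-1/2})$ in $L^2$. Projecting on the
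off-diagonal entries finishes the proof. \qed

\subsection{The attack}

For a finitely supported sequence $h$ with $h_1=0$, define
\[
S_h(Y)=Y+\sum_k\frac{h_k}{k}\nabla C_k(Y).
\]
By \eqref{gram}, under $\P_0$,
\begin{equation}\label{size}
\|S_h(Y)-Y\|^2=\sum_kh_k^2/k+o_P(1).
\end{equation}
We compute the law of $S_h(Y)$ by a change of variables in the eigenvalues, a
device familiar from \citet{johansson}, \citet{shcherbina} and \citet{bfg}.

\begin{proposition}\label{prop:attack}
For $\lambda<\lambda_c$ there are couplings of $Y\sim\P_0$ and
$Y'\sim\P_\lambda$ such that
\[
\liminf\ \Pr\big(Y'=S_h(Y)\big)\ge\erfc\big(|a-h|/\sqrt8\big).
\]
\end{proposition}

\begin{proof}
Let $\tau=\sum_k2h_k\varphi_k'/k$, which equals $\sum_kh_k\sqrt{2/k}\,\sU_{k-1}$
on $[-4,4]$. The map $S_h$ keeps the eigenvectors and sends $e_i$ to
$e_i+\tau(e_i)/N$. For large $N$ it is a bijection. Let $L_h$ be the density,
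with respect to $\P_0$, of the image of $\P_0$ under $S_h$.

The GOE eigenvalues have density proportional to
$\prod_{i<j}|e_i-e_j|\exp(-\frac N4\sum_ie_i^2)$. Write
$\tau[e,e']=(\tau(e)-\tau(e'))/(e-e')$, with $\tau[e,e]=\tau'(e)$. Then
\begin{equation}\label{jac}
-\log L_h(S_hY)=\sum_{i\le j}\log\Big(1+\frac{\tau[e_i,e_j]}{N}\Big)
-\frac12\sum_ie_i\tau(e_i)-\frac1{4N}\sum_i\tau(e_i)^2 .
\end{equation}

Suppose that either $Y$ or $S_hY$ has law $\P_0$. The eigenvalues move by
$O(1/N)$, so in both cases the semicircle law holds for $M$, the spectrum lies
in $[-4,4]$ with probability tending to one, and $\tr\sU_j(M)$ is tight for
$j\ge1$. Write $\doteq$ for equality up to $o_P(1)$ and a deterministic term
that is the same in both cases. Expanding the logarithms to second order, the
right-hand side of \eqref{jac} is
\[
\doteq\frac1{2N}\sum_{i,j}\tau[e_i,e_j]-\frac12\sum_ie_i\tau(e_i).
\]
For $k\ge2$, formula \eqref{gen} gives
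\[
\sU_{k-1}[e,e']=\sum_{j+l=k-2}\sU_j(e)\sU_l(e'),\qquad
e\,\sU_{k-1}=\sU_k+\sU_{k-2},\qquad \sT_k=\sU_k-\sU_{k-2}.
\]
The contribution of $\sU_{k-1}$ is therefore
\[
\frac1{2N}\sum_{j+l=k-2}\tr\sU_j(M)\tr\sU_l(M)-\frac12\tr(\sU_k+\sU_{k-2})(M)
\doteq-\frac12\tr\sT_k(M),
\]
since the terms with $j,l\ge1$ are negligible. Summing over $k$ gives
$\log L_h(S_hY)\doteq h\cdot C(Y)$. Also $C_k(S_hY)=C_k(Y)+h_k+o_P(1)$, by
\eqref{taylor} and \eqref{gram}. Thus, for a deterministic sequence $\beta_N$,
\[
\log L_h=h\cdot C+\beta_N+o_P(1)\qquad\text{under both $\P_0$ and $L_h\P_0$.}
\]

Under these two laws, $C$ converges to $g$ and to $g+h$ respectively. Computing
the probability of $\{|h\cdot C|\le1\}$ under $L_h\P_0$ in two ways, we find
\[
\Pr\big(|h\cdot(g+h)|\le1\big)+o(1)
=e^{\beta_N}\Big(\E\big[e^{h\cdot g};\,|h\cdot g|\le1\big]+o(1)\Big).
\]
Hence $\beta_N\to-|h|^2/2$. A maximal coupling makes $Y'$ and $S_h(Y)$ equal
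with probability $\E_{\P_0}\min(L,L_h)$. By Lemma~\ref{lem:shift} and Fatou's
lemma, the lower limit of this probability is at least
\[
\E\min\big(e^{a\cdot g-|a|^2/2},\,e^{h\cdot g-|h|^2/2}\big)
=\erfc\big(|a-h|/\sqrt8\big).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}

The preceding results suggest a Gaussian shift problem in which a displacement
$h$ has squared cost $\sum_kh_k^2/k$. Finite-dimensional problems of this kind
were solved by \citet{bhagoji}. Their solution leads us to split
$a=c^\gamma+h^\gamma$, where
\[
c_k^\gamma=\frac{\gamma a_k}{k+\gamma},\qquad h_k^\gamma=\frac{ka_k}{k+\gamma}.
\]
For $\lambda\le1$, writing $\bar w=w(\lambda,\gamma)$, we have
\begin{equation}\label{split}
|c^\gamma|^2=2\mu(\lambda,\gamma),\quad
\sum_k\frac{(h_k^\gamma)^2}{k}=\bar w^2,\quad
\sum_kk(c_k^\gamma)^2=\gamma^2\bar w^2,\quad
c^\gamma\cdot h^\gamma=\gamma\bar w^2 .
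\end{equation}

\paragraph{The lower bound.}
If $\|Y-Y'\|\le2\delta$, the adversary can move both matrices to their
midpoint, and the test then errs on one of them. So for every coupling of the
two hypotheses,
\begin{equation}\label{midpoint}
\err^*_\delta\ge\Pr\big(\|Y-Y'\|\le2\delta\big).
\end{equation}
Take $\gamma$ from \eqref{defE} with $v=4\delta^2$, and let $h$ be $h^\gamma$
truncated to $k\le d$. Then $\sum_kh_k^2/k<4\delta^2$. By \eqref{size},
\eqref{midpoint} and Proposition~\ref{prop:attack},
\[
\liminf\err^*_\delta(\lambda)\ge\erfc\big(|a-h|/\sqrt8\big).
\]
As $d\to\infty$, the right-hand side tends to
$\erfc(|c^\gamma|/\sqrt8)=\cE(\lambda,4\delta^2)$.

\paragraph{The upper bound.}
This is the case $\omega=0$ of the following lemma, which we will use again at
the threshold.

\begin{lemma}\label{lem:test}
Let $\lambda_N\to\lambda\in(0,1]$ and $\omega\ge0$. If $\omega>0$, assume that
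$\Lambda\ge\omega-o_P(1)$ under $\P_{\lambda_N}$. If $v=4\delta^2-\omega^2>0$,
then $\limsup\err^*_\delta(\lambda_N)\le\cE(\lambda,v)$.
\end{lemma}

\begin{proof}
Take $\gamma$ from \eqref{defE}. If $\gamma=0$, a constant test suffices.
Otherwise $w(\lambda,\gamma)^2=v$. Let $c$ be $c^\gamma$ truncated to $k\le d$,
and reject the null hypothesis when
\[
c\cdot C+\gamma\omega\Lambda>\tfrac12\big(c\cdot a+\gamma\omega^2\big).
\]
By \eqref{taylor}, \eqref{gram}, Lemma~\ref{lem:edge} and Cauchy--Schwarz, the
adversary changes the left-hand side by at most
$\delta(\sum_kkc_k^2+\gamma^2\omega^2)^{1/2}+o_P(1)$. By
Lemma~\ref{lem:shift}, the upper limit of the error is at most
\[
\erfc\bigg(\frac{c\cdot a+\gamma\omega^2
-2\delta(\sum_kkc_k^2+\gamma^2\omega^2)^{1/2}}{\sqrt8\,|c|}\bigg).
\]
By \eqref{split}, as $d\to\infty$ the numerator tends to
$|c^\gamma|^2+\gamma v+\gamma\omega^2-4\gamma\delta^2=|c^\gamma|^2$. The bound
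therefore tends to $\cE(\lambda,v)$.
\end{proof}

\section{The interpolation method}

To apply Theorem~\ref{thm:general} at the threshold, we need bounds on
$D(\lambda)$ that are uniform as $\lambda$ approaches $\lambda_c$. We decompose
the likelihood ratio according to the overlap with the spike, as in
\citet[Section~4.2]{ekj17}. We then interpolate a fractional moment of each
piece, following the use of Guerra's scheme for such moments in \citet{tal07}.
This avoids the loss of order $\sqrt N$ that concentration of measure would
cause. In this section $0<\lambda\le2$, and the positive constants $K$ and
$\alpha$ depend only on $\Px$.

\subsection{The main estimate: fractional moments at fixed overlap}

\begin{lemma}\label{lem:scalar}
The expansion \eqref{psi} holds. For $0\le r\le2B^2$ and $0\le s\le1$,
\[
\log\E\,\ell_r(z)^{1+s}\le s\psi(r)+s^2\Big(\frac{r^2}{4}+Kr^3\Big).
\]
\end{lemma}

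\begin{proof}
Regard $y=\sqrt r$ as a real variable. Locally in $y$, the functions $\ell_r$
and $1/\ell_r$, and each $y$-derivative of $\ell_r$, grow at most exponentially
in $|z|$. The expectations below are therefore smooth in $(y,s)$. They are even
in $y$, by the symmetry of $z$.

Put $\xi=\ell_r(z)-1=\frac r2(z^2-1)+O(|y|^3e^{K|z|})$. Then $\E\xi=0$ and, for
independent $x,x'\sim\Px$,
\[
\E\xi^2=\E e^{rxx'}-1=\frac{r^2}{2}+\frac{\kappa^2r^3}{6}+O(r^4),\qquad
\E\xi^3=r^3+O(r^4).
\]
Since $\psi(r)=\frac12\E\xi^2-\frac16\E\xi^3+O(r^4)$, we obtain \eqref{psi}.

In the same way, the smooth function
$f(y,s)=\log\E\ell_r^{1+s}-s(1+s)r^2/4$ is $O(y^6)$ at $y=0$ for every $s$.
Hence $|\partial_s^2f|\le Kr^3$ on the stated range. Now $f(y,0)=0$ and
$\partial_sf(y,0)=\psi(r)-r^2/4$, so Taylor's formula in $s$ gives the
inequality.
\end{proof}

Fix $s\in(0,1]$ and put $\eta=(sN)^{-1/2}$. Let $R=\frac1N\sum_ix_ix_i^*$. For
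$|m|\le B^2$, define
\[
L_m=\int\mathbf 1\{|R-m|\le\eta\}
\exp\Big(\sum_{i<j}\sqrt{\frac\lambda N}Y_{ij}x_ix_j
-\frac{\lambda}{2N}x_i^2x_j^2\Big)\rmd\Px^{\otimes N}(x).
\]
Without the indicator, this integral is $L$.

\begin{proposition}\label{prop:interp}
Under the planted model, $\E L_m^s\le K\exp\big(sN\,\Gamma(\lambda|m|)\big)$,
where
\[
\Gamma(r)=\psi(r)-\frac{r^2}{4\lambda}
+s\Big(\frac{r^2}{4}\Big(1-\frac1\lambda\Big)+Kr^3\Big).
\]
\end{proposition}

\begin{proof}
Let $r=\lambda|m|$. When $|R-m|\le\eta$, the planted term satisfies
\[
\frac\lambda N\sum_{i<j}x_ix_jx_i^*x_j^*\le\frac{\lambda N}{2}R^2
\le\lambda m\sum_ix_ix_i^*-\frac{Nr^2}{2\lambda}+\frac{\lambda}{2s}.
\]
Thus $L_m^s\le Ke^{-sNr^2/(2\lambda)}Z(1)^s$, where for $u\in[0,1]$ and
independent standard Gaussians $z_i$,
\begin{align*}
Z(u)=\int\exp\Big(&\sum_{i<j}\Big[\sqrt{\frac{u\lambda}{N}}W_{ij}x_ix_j
-\frac{u\lambda}{2N}x_i^2x_j^2\Big]\\
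&+\sum_i\Big[\sqrt{(1-u)r}\,z_ix_i-\frac{(1-u)r}{2}x_i^2
+\lambda mx_ix_i^*\Big]\Big)\rmd\Px^{\otimes N}(x).
\end{align*}
Let $\langle\cdot\rangle_u$ denote the average over two independent samples
$x,x'$ from the corresponding Gibbs measure. Gaussian integration by parts gives
\[
\frac{\rmd}{\rmd u}\E Z(u)^s=-\frac{s(1-s)}{2}\,
\E\Big[Z(u)^s\Big\langle\frac\lambda N\sum_{i<j}x_ix_jx_i'x_j'
-r\sum_ix_ix_i'\Big\rangle_u\Big].
\]
Completing the square in $\sum_ix_ix_i'$, the quantity inside the Gibbs average
is at least $-Nr^2/(2\lambda)-B^4$. Integrating the resulting differential
inequality, we get
\[
\E L_m^s\le K\exp\Big(-\frac{s(1+s)Nr^2}{4\lambda}\Big)\,\E Z(0)^s .
\]
Finally $Z(0)=\prod_i\ell_r(z_i\pm\sqrt rx_i^*)$, where $\pm$ is the sign of
$m$. By a change of measure and H\"older's inequality,
\[
\E\,\ell_r(z\pm\sqrt rx^*)^s=\E\big[\ell_r(\pm z)\,\ell_r(z)^s\big]
\le\E\,\ell_r(z)^{1+s}.
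\]
We conclude with Lemma~\ref{lem:scalar}.
\end{proof}

\subsection{The divergence near the threshold}

\begin{proposition}\label{prop:kl}
The following hold for large $N$. Under \textup{(C)},
\begin{align}
D(1-\epsilon)&\le K\log(1/\epsilon), &&0<\epsilon\le1/2,\label{C1}\\
D(1+\epsilon)&\le K(\log N+N\epsilon^3), &&0\le\epsilon\le1,\label{C2}\\
N^{-1/4}D(1+uN^{-1/4})&\longrightarrow\frac{u^3}{12b^2}, &&u\ge0.\label{C3}
\end{align}
Under \textup{(D)},
\begin{equation}\label{D1}
D(\lambda_c-\epsilon)\le K+K\sqrt N\,e^{-\alpha N\epsilon^2},
\qquad0\le\epsilon\le\lambda_c/2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $m$ range over $\eta\mathbb Z\cap[-B^2,B^2]$, a set with at most $K\sqrt N$
points. Then $L^s\le\sum_mL_m^s$, and by Jensen's inequality
\begin{equation}\label{sum}
D(\lambda)\le\frac1s\log\Big(K\sum_me^{sN\Gamma(\lambda|m|)}\Big).
\end{equation}

\emph{Case} (C). By \eqref{psi} and compactness,
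$\psi(r)\le r^2/4-2\alpha r^3$ on $[0,2B^2]$. So for every sufficiently small
fixed $s$,
\[
\Gamma(r)\le(1+s)\frac{r^2}{4}\Big(1-\frac1\lambda\Big)-\alpha r^3 .
\]
If $\lambda=1-\epsilon\ge1/2$ and $m=j\eta$, this gives
$sN\Gamma\le-\epsilon j^2/8$. The sum in \eqref{sum} is then at most
$K\epsilon^{-1/2}$, which proves \eqref{C1}. If $\lambda=1+\epsilon$, it gives
$\sup\Gamma\le K\epsilon^3$, which proves \eqref{C2}.

For $\lambda=1+\epsilon$ it also shows that $\Gamma(r)\le0$ unless
$r\le K\epsilon$. In that range, by \eqref{psi},
\[
\Gamma(r)\le(1+s)\frac{\epsilon r^2}{4}-\Big(\frac b6-Ks-K\epsilon\Big)r^3 .
\]
The maximum of $\epsilon r^2/4-br^3/6$ over $r\ge0$ is $\epsilon^3/(12b^2)$,
attained at $r=\epsilon/b$. Take $\epsilon=uN^{-1/4}$ in \eqref{sum}, let
$N\to\infty$, and then let $s\to0$. This gives the upper bound in \eqref{C3}.
The choice $r=\epsilon/b$ in the $\RS$ formula gives
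\begin{equation}\label{cubic}
\phi_{\RS}(1+\epsilon)\ge\frac{\epsilon^3}{12b^2}-K\epsilon^4,
\end{equation}
so the lower bound follows from \eqref{rs}.

\emph{Case} (D). Let $\lambda=\lambda_c-\epsilon$. Split $L=L'+L''$ according
to whether $|R|\le m_0$ or $|R|>m_0$. Since $\lambda_c<1$, we can fix $m_0>0$
so small that, with $s=1$, we have $\Gamma(\lambda|m|)\le-\alpha m^2$ for
$|m|\le2m_0$. Proposition~\ref{prop:interp} then gives
$\E L'\le K\sum_je^{-\alpha j^2}\le K$.

For $L''$ take $s=\alpha'\max(\epsilon,N^{-1/2})$, with $\alpha'$ a small
constant. Then $\eta\to0$, so only grid points with $|m|\ge m_0/2$ are needed.
Under (D) the set $\mathcal R$ is finite, and for these points
\[
\Gamma(r)\le-\alpha\operatorname{dist}(r,\mathcal R)^2-\alpha\epsilon+Ks,
\qquad r=\lambda|m| .
\]
The grid has spacing $(sN)^{-1/2}$, so the sum over $m$ of
$\exp(-\alpha sN\operatorname{dist}(\lambda|m|,\mathcal R)^2)$ is bounded. For
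$\alpha'$ small enough, and with a new $\alpha$, we obtain
$\E(L'')^s\le Ke^{-\alpha N\epsilon^2}$. Now \eqref{D1} follows from
\[
\log L\le\log(1+L')+\log(1+L'')\le L'+(L'')^s/s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By Theorem~\ref{thm:general}, it suffices to estimate
$\int_0^{\lambda_c+\epsilon}D(u)\,\rmd u/u$. The part over $[0,\lambda_c/2]$
converges to a positive constant, by \eqref{ekj}. The part over
$[\lambda_c/2,\lambda_c]$ is bounded, by \eqref{C1} or \eqref{D1}. It remains to
consider the part over $[\lambda_c,\lambda_c+\epsilon]$, which is nonnegative.

Under (C) it is at most $K(\epsilon\log N+N\epsilon^4)\le K(1+N\epsilon^4)$, by
\eqref{C2}. It is at least $\alpha N\epsilon^4-K$, by \eqref{rs}, \eqref{cubic}
and the monotonicity of $\phi_{\RS}$.

Under (D) we have $D(\lambda_c)\le K\sqrt N$ and $D'\le KN$, so it is at most
$K(\sqrt N\epsilon+N\epsilon^2)\le K(1+N\epsilon^2)$. It is at least
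$\alpha N\epsilon^2-K$, by \eqref{rs} and \eqref{linear}. Adding the three parts
proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:window}}\label{sxn:window}

We work under the assumptions of the theorem, in the enlarged model of
Section~\ref{sxn:spectrum}. Put $\omega=t^2/\sqrt{32}$. We first show that
crossing the window costs $\omega$, all of which is needed to move the top
eigenvalue. By Lemma~\ref{lem:edge}, the displacement is then nearly orthogonal
to the one used below the threshold.

\subsection{The cost of crossing the window}

\begin{lemma}\label{lem:cross}
For $0<\epsilon\le1/2$ we have
$\limsup\W_2(\P_{1-\epsilon},\P_{\lambda_N})^2\le\omega^2+\beta(\epsilon)$,
where $\beta(\epsilon)\to0$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
Fix $t'>t$. For large $N$, the distance is at most the integral in
Lemma~\ref{lem:flow} taken over $[1-\epsilon,1+t'N^{-1/4}]$. We apply the second
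bound of that lemma on subintervals.

By \eqref{C1}, the intervals $[1-2^{-j}\epsilon,\,1-2^{-j-1}\epsilon]$, $j\ge0$,
contribute at most $K\sqrt{\epsilon\log(1/\epsilon)}$ in total. By \eqref{C3},
an interval $[1+uN^{-1/4},1+u'N^{-1/4}]$ contributes at most
\[
\Big(\frac{(u'-u)(u'^3-u^3)}{24b^2}\Big)^{1/2}+o(1).
\]
Sum over a partition of $[0,t']$ and then refine the partition. The sum tends to
$\int_0^{t'}u\,\rmd u/(\sqrt8\,b)=t'^2/(\sqrt{32}\,b)$. As $t'\downarrow t$ this
tends to $\omega$, because $b=1$ or $t=0$.
\end{proof}

The location of the outlier is well understood \citep[see][]{knowles}. The
one-sided bound that we need has a short proof.

\begin{lemma}\label{lem:outlier}
If $t>0$, then $\Lambda\ge\omega-o_P(1)$ under $\P_{\lambda_N}$.
\end{lemma}

\begin{proof}
Up to $O(1/N)$ in operator norm, $M$ is a normalized GOE matrix plus a rank-one
matrix with eigenvalue
\[
\vartheta=\sqrt{\lambda_N}\,|x^*|^2/N=1+(t/2+o_P(1))N^{-1/4}.
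\]
Condition on $x^*$ and tridiagonalize, starting from $x^*$
\citep{trotter,bloemendal}. The resulting matrix has independent entries up to
symmetry. The diagonal entries are $\normal(0,2/N)$, with $\vartheta$ added to
the first. The $j$-th off-diagonal entry is $\chi_{N-j}/\sqrt N$, with mean at
least $1-(j+1)/N$ and variance at most $1/N$.

Consider the Rayleigh quotient of the vector $(\vartheta^{-j})_{j\le N}$. If the
random diagonal entries were $0$ and the off-diagonal entries were $1$, it would
equal $\vartheta+1/\vartheta+o(1/N)$. The normalized squared coordinates of the
vector form a distribution on $j$ with mean $O(N^{1/4})$ and largest atom
$O(N^{-1/4})$. Hence the quotient has mean at least
$\vartheta+1/\vartheta-O(N^{-3/4})$ and variance $O(N^{-5/4})$. It follows that
\[
\sqrt N(e_1-2)\ge\sqrt N\,\frac{(\vartheta-1)^2}{\vartheta}-o_P(1)
=\frac{t^2}{4}-o_P(1).\qedhere
\]
\end{proof}

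By contiguity, $\Lambda=o_P(1)$ under $\P_\lambda$ for fixed $\lambda<1$.
Consider any coupling of $Y\sim\P_\lambda$ and $Y+\Delta\sim\P_{\lambda_N}$ with
$\|\Delta\|$ tight. Let $G$ be a fixed finite linear combination of the
$\nabla C_k(Y)$. Lemmas~\ref{lem:edge} and~\ref{lem:outlier} give
\begin{equation}\label{pyth}
\|\Delta\|\ge\omega-o_P(1),\qquad
|\langle G,\Delta\rangle|\le\|G\|\sqrt{(\|\Delta\|^2-\omega^2)_+}+o_P(1).
\end{equation}
When $t=0$ both statements are trivial.

\subsection{The distance}

Note that $w(1)^2=\frac{\pi^2}{12}-\frac12$. Fix $\epsilon$, and write $a=a(1)$
and $a'=a(1-\epsilon)$. Let $Y_0\sim\P_0$, $Y_1\sim\P_{1-\epsilon}$ and
$Y_2\sim\P_{\lambda_N}$, with both consecutive pairs optimally coupled. Put
$\Delta_1=Y_1-Y_0$ and $\Delta_2=Y_2-Y_1$.

By \eqref{close} and the Lipschitz bound on the gradients, $\Delta_1$ is
approximated in $L^2$ by $\sum_{k\le d}a_k'\nabla C_k(Y_1)/k$, as $N\to\infty$
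and then $d\to\infty$. By Lemma~\ref{lem:cross}, $\E\|\Delta_2\|^2$ is bounded.
So \eqref{mean} gives
\[
\E\langle\Delta_1,\Delta_2\rangle\longrightarrow\sum_k\frac{a_k'(a_k-a_k')}{k}.
\]
Consequently,
\[
\limsup\W(\lambda_N)^2
\le\sum_k\frac{2a_k'a_k-a_k'^2}{k}+\omega^2+\beta(\epsilon)
\le w(1)^2+\omega^2+\beta(\epsilon).
\]
Letting $\epsilon\to0$ proves the upper bound.

For the lower bound, let $(Y,Y+\Delta)$ be an optimal coupling of $\P_0$ and
$\P_{\lambda_N}$. Let $G=V_d/w_d$, with the notation of \eqref{Vd} at
$\lambda=1$. Then $\|G\|$ is bounded and tends to $1$ in probability, and
$\E\langle G,\Delta\rangle\to w_d$ by \eqref{mean}. By \eqref{pyth},
\[
\sqrt{\omega^2+\langle G,\Delta\rangle^2}\le\|\Delta\|+o_P(1).
\]
The left-hand side is bounded in $L^2$, so we may take expectations. Jensen's
inequality gives $\liminf\W(\lambda_N)^2\ge\omega^2+w_d^2$, and we let
$d\to\infty$.

\subsection{The robust error}

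Let $v=4\delta^2-\omega^2$. For $v>0$, the upper bound follows from
Lemmas~\ref{lem:test} and~\ref{lem:outlier}. The case $v\le0$ follows from this,
because $\err^*_\delta$ is nondecreasing in $\delta$ and $\cE(1,0+)=0$.

It remains to prove the lower bound for $v>0$. Take $\gamma$ from \eqref{defE}
at $\lambda=1$, and fix $\gamma'>\gamma$. Then $v'=w(1,\gamma')^2<v$. Fix
$\epsilon$ and $d$, and let $h_k=ka_k'/(k+\gamma')$ for $k\le d$ and $h_k=0$
otherwise. We have
\[
\sum_k\frac{h_k^2}{k}\le v',\qquad
|a'-h|^2\le2\mu(1,\gamma')+\sum_{k>d}a_k'^2 .
\]
Couple $Y_0\sim\P_0$ with $Y_1\sim\P_{1-\epsilon}$ as in
Proposition~\ref{prop:attack}, and couple $Y_1$ optimally with
$Y_2\sim\P_{\lambda_N}$. Put $\xi=(\|Y_2-Y_1\|^2-\omega^2)_+$. By
Lemma~\ref{lem:cross} and the first part of \eqref{pyth},
\[
\limsup\E\xi\le\beta(\epsilon).
\]

On the event $Y_1=S_h(Y_0)$, the difference $Y_1-Y_0$ is within $O(1/N)$ of
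$\sum_kh_k\nabla C_k(Y_1)/k$. On this event, \eqref{size} and the second part of
\eqref{pyth} give
\[
\|Y_2-Y_0\|^2\le\omega^2+\big(\sqrt{v'}+\sqrt\xi\big)^2+o_P(1).
\]
Let $\xi_0=(\sqrt v-\sqrt{v'})^2/4$. If $\xi\le\xi_0$, the first two terms on
the right sum to at most a constant strictly smaller than
$\omega^2+v=4\delta^2$. By \eqref{midpoint} and Markov's inequality,
\[
\liminf\err^*_\delta(\lambda_N)
\ge\erfc\big(|a'-h|/\sqrt8\big)-\frac{\beta(\epsilon)}{\xi_0}.
\]
Let $d\to\infty$, then $\epsilon\to0$, and then $\gamma'\downarrow\gamma$. We
obtain $\liminf\err^*_\delta(\lambda_N)\ge\cE(1,v)$, which completes the proof.
\qed

\end{document}
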